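# THE CRITICAL DILUTION FOR RESOLVENT CORRELATIONS OF WIGNER MATRICES WITH GAUSSIAN-TAILED WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric dilute Wigner matrices of order $n$ with, on average, $p$ non-zero entries per row. The weights have an even regular density that decays like $e^{-\kappa t^2}$. Ayadi and Khorunzhiy found the covariance of the resolvent trace far from the real axis for $p=n^\alpha$, $\alpha>3/5$, and continued it formally to the local scale. We ask when their formula gives the leading order of the covariance at distance $n^{-\gamma}$, $0<\gamma<1$, from a fixed bulk energy $\lambda$. For $p\sim b\log n$ it does so for every $\gamma$ if $b>b_c(\lambda)$, and it fails on an interval of values of $\gamma$ if $b<b_c(\lambda)$. Here $b_c(\lambda)=1/(4+2\kappa\lambda^2)$ for $\lambda\neq0$, and $b_c(0)=1$. For $\lambda\ne0$, Dyson's universal form of the covariance holds if $\gamma>\max\{1/2,\,1-b(2+\kappa\lambda^2)\}$ and fails under the opposite strict inequality.

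## 1 Introduction

The eigenvalue distribution of a large symmetric matrix with independent entries is governed by Wigner's semicircle law. Equivalently, the normalized trace $g(z)$ of the resolvent converges to the solution $w(z)$ of
$$w=-\frac1{z+w},\qquad \operatorname{Im}w\cdot\operatorname{Im}z>0 .$$
Correlations between eigenvalues are described by the covariance
$$C(z_1,z_2)=\mathbf E\,g(z_1)g(z_2)-\mathbf E\,g(z_1)\,\mathbf E\,g(z_2).$$
Its leading term for Wigner matrices was found by Khorunzhy, Khoruzhenko and Pastur [14]. When $z_1$ and $z_2$ approach a bulk point from opposite sides of the real axis, this term takes the form
$$C(z_1,z_2)\sim-\frac{2}{n^2(z_1-z_2)^2}, \tag{1.1}$$
whatever the law of the entries. We call (1.1) Dyson's law.

In a dilute Wigner matrix each entry is retained with probability $p/n$. Such matrices were studied in physics by Rodgers and Bray [17] and by Mirlin and Fyodorov [16], who predicted universal correlations. Ayadi and Khorunzhiy [3] proved that, for $p=n^\alpha$ with $\alpha>3/5$ and $|\operatorname{Im}z_l|\ge3$,
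$$C(z_1,z_2)=\frac2{n^2}S+\Big(\frac{2V_4}{np}-\frac6{n^2}\Big)T+o(n^{-2}). \tag{1.2}$$
Here the weights have variance one and fourth moment $V_4$, $w_l=w(z_l)$, and
$$S=\frac{1}{(1-w_1^2)(1-w_2^2)}\Big(\frac{w_1-w_2}{z_1-z_2}\Big)^2,\qquad T=\frac{w_1^3w_2^3}{(1-w_1^2)(1-w_2^2)} .$$
They continued (1.2) formally to the real axis, recovered Dyson's law, and attributed the restriction on $p$ to their method.

Much has been proved since. Shcherbina and Tirozzi [19] treated global fluctuations of random graphs with $p\to\infty$. The closest result to ours is due to He [11]. For $n^{\varepsilon}\le p\le n^{1-\varepsilon}$ he found the variance and the Gaussian limit of $g(z)$ on mesoscopic bulk scales, with a crossover at $\operatorname{Im}z=\sqrt{p/n}$. Local laws are known for $p$ of order $\log n$ [12, 1, 2].

For Erdős–Rényi graphs, Henheik and Knowles [13] proved microscopic universality at fixed energy down to $p=(\log n)^{2+\varepsilon}$. Bourgade, Cipolloni, Henheik, Huang and Knowles [6] proved it at a random energy for all $p\to\infty$. They note that isolated vertices obstruct universality at zero, and that isolated stars do so at special non-zero energies when $p=o(\sqrt{\log n})$. A finite range of random matrix correlations has been observed numerically in [9, 10]. We know of no asymptotic formula for $C$ on the scales $n^{-\gamma}$ when $p=n^{o(1)}$.

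This paper has two aims. The first is a lower bound for the variance. It shows that, for weights with a Gaussian-type tail, the local form of (1.2) fails at every bulk energy once $p$ is a small multiple of $\log n$. The cause is eigenvalues of isolated edges and, at zero, of isolated vertices.

The second aim, which takes most of the work, is to prove that this obstruction gives the exact threshold. For Gaussian weights and $\lambda\neq0$ the threshold is
$$p=\frac{\log n}{4+\lambda^2}.$$
It lies well below the connectivity threshold. Just above it there are still many localized eigenvectors at nearby energies, so the proof has to allow for large resolvent entries.

Section 2 contains the statements and the tools. The lower bound is proved in Section 3, and the covariance is computed in Section 4. Section 5 proves the auxiliary statements. In Section 6 we determine the range of Dyson's law.

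## 2 Main results and the scheme of the proofs

### 2.1 The ensemble and the results

Let $a$ be a real random variable with an even density $e^{-\varphi}$ such that
$$\mathbf Ea^2=1,\qquad \varphi\in C^1(\mathbb R),\qquad \lim_{t\to\infty}\varphi'(t)/t=2\kappa\in(0,\infty). \tag{2.1}$$
Put $V_4=\mathbf Ea^4$. The standard Gaussian law has $\kappa=1/2$, and mixtures of two Gaussian laws give every $\kappa$.

For $i\le j$ let $a_{ij}$ be distributed as $\sqrt{1+\delta_{ij}}\,a$, and let $d_{ij}$ be Bernoulli with mean $p/n$. All these variables are independent. Set
$$H_{ij}=H_{ji}=p^{-1/2}a_{ij}d_{ij},\qquad G(z)=(H-z)^{-1},\qquad g(z)=n^{-1}\operatorname{Tr}G(z).$$
This ensemble satisfies the moment hypotheses of [3]. We view $(d_{ij})$ as a graph with loops. Loops are not counted in degrees.

Fix $\lambda\in(-2,2)$, $\gamma\in(0,1)$ and $b>0$. Put
$$\eta=n^{-\gamma},\qquad \Xi=\frac1{n\eta}+\frac1{\sqrt{np}},\qquad 
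\theta=\begin{cases}b(2+\kappa\lambda^2),&\lambda\ne0,\\ b,&\lambda=0,\end{cases}$$
$$\Lambda_M=\{z:\ |\operatorname{Re}z-\lambda|\le M\eta,\ \ \eta/M\le|\operatorname{Im}z|\le M\eta\}.$$
We say that *the local formula holds at $(\lambda,\gamma)$* if, for every fixed $M$ and uniformly in $z_1,z_2\in\Lambda_M$,
$$C(z_1,z_2)=\frac2{n^2}S(z_1,z_2)+\frac{2V_4}{np}T(z_1,z_2)+o(\Xi^2). \tag{2.2}$$
For $z_1=\bar z_2=\lambda+\mathrm i\eta$ the two explicit terms are asymptotic to
$$\frac1{2n^2\eta^2}\qquad\text{and}\qquad\frac{2V_4}{(4-\lambda^2)np}. \tag{2.3}$$
Their sum is of order $\Xi^2$, so (2.2) says that (1.2) gives the correct leading order.

**Theorem 2.1.** *Assume (2.1) and $p/\log n\to b$. Then*
$$\mathbf{Var}\,g(\lambda+\mathrm i\eta)\ge n^{-1-\theta+\gamma-o(1)}\quad(\lambda\ne0),\qquad 
\mathbf{Var}\,g(\mathrm i\eta)\ge(1-o(1))\frac{e^{-p}}{n\eta^2}. \tag{2.4}$$

**Theorem 2.2.** *Assume (2.1) and*
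$$\liminf p/\log n\ge b,\qquad p=n^{o(1)}. \tag{2.5}$$
*Suppose that either $\lambda\neq0$ and $\theta>\min\{1/2,1-\gamma\}$, or $\lambda=0$ and $b>1$. Then the local formula holds at $(\lambda,\gamma)$.*

We say that *Dyson's law holds at $(\lambda,\gamma)$* if, for all fixed $s_1,s_2$ with $\operatorname{Im}s_1>0>\operatorname{Im}s_2$,
$$(n\eta)^2\,C(\lambda+\eta s_1,\lambda+\eta s_2)\to-2(s_1-s_2)^{-2}.$$

**Theorem 2.3.** *Assume (2.1) and $p/\log n\to b$. Put $b_c(\lambda)=1/(4+2\kappa\lambda^2)$ for $\lambda\ne0$, and $b_c(0)=1$.*

*(i) If $b>b_c(\lambda)$, the local formula holds for every $\gamma\in(0,1)$. If $b<b_c(\lambda)$, it fails for $\theta<\gamma<1-\theta$ when $\lambda\neq0$, and for $\gamma>b/2$ when $\lambda=0$.*

*(ii) Let $\lambda\ne0$ and $\gamma_c=\max\{1/2,1-\theta\}$. Dyson's law holds if $\gamma>\gamma_c$ and fails if $\gamma<\gamma_c$.*

*(iii) Let $\lambda=0$. If $b>1$, statement (ii) holds with $\gamma_c=1/2$. If $b<1$, Dyson's law fails for every $\gamma\in(0,1)$.*

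### 2.2 Resolvent identities and concentration

From now on we assume (2.1) and (2.5). In particular $\log n\le Cp$, and every power of $p$ is $n^{o(1)}$. Constants $C,c>0$ may depend on all fixed parameters. We write $\|\cdot\|_m$ for the $L^m$ norm. The covariance $\mathbf{Cov}$ is bilinear, and $\mathbf{Var}\,X=\mathbf E|X-\mathbf EX|^2$. An event is *negligible* if its probability is $O(n^{-D})$ for every $D$.

#### 2.2.1 Resolvent identities

Let $H^{(S)}$ be the minor with the indices in $S$ removed, and let $G^{(S)}$ be its resolvent. We write $\mathbf E_1,\mathbf P_1$ for conditioning on $H^{(1)}$, and $h=(H_{1j})_{j\ge2}$. The Schur and Ward identities are
$$G_{11}=-\frac1{z-H_{11}+h^TG^{(1)}h},\qquad \sum_k|G_{jk}|^2=\frac{\operatorname{Im}G_{jj}}{\operatorname{Im}z}. \tag{2.6}$$
Since $G_{jj}-G^{(1)}_{jj}=G_{1j}^2/G_{11}$, we have (compare [4])
$$|G_{11}|+\sum_{j\ge2}|G_{jj}-G_{jj}^{(1)}|=\frac{\sum_j|G_{1j}|^2}{|G_{11}|}\le\frac1{|\operatorname{Im}z|}. \tag{2.7}$$
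For $\operatorname{Im}z=2r>0$, Cramer's rule and the Taylor series of $\log G_{jj}$ give
$$\vartheta_j(z):=\operatorname{Tr}G-\operatorname{Tr}G^{(j)}=\partial_z\log G_{jj}
=\frac{\mathrm i}{\pi r}\int_0^{2\pi}\arg G_{jj}(z+re^{\mathrm it})\,e^{-\mathrm it}dt. \tag{2.8}$$
By exponential moments, the existence of a degree larger than $p^2$ is negligible, and
$$\mathbf P\Big(\sum_jH_{1j}^2>t\Big)\le e^{p(C-ct)}. \tag{2.9}$$

#### 2.2.2 A concentration inequality

The next lemma is a variant of Stein's method for concentration, as developed by Chatterjee [8].

**Lemma 2.4.** *Let $u_1,\dots,u_n$ be bounded real functions of $H$, equivariant under relabelling of the vertices, and let $U=n^{-1}\sum_i u_i$. Suppose $|U-U'|\le\Delta$, where $U'$ is a function of $H^{(1)}$ and $\Delta$ is deterministic. Then for every integer $m\ge2$*
$$\|U_+\|_m\le C_m\Big(\|(\mathbf E_1u_1)_+\|_m+\Delta+\big(\Delta\,\|\mathbf E_1|u_1|\|_m\big)^{1/2}\Big).$$

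*Proof.* Let $t=\|U_+\|_m$. By symmetry $t^m=\mathbf E\,u_1U_+^{m-1}$. Replacing $U$ by $U'$ changes $U_+^{m-1}$ by at most $m\Delta(U'_++\Delta)^{m-2}$. Conditioning on $H^{(1)}$ and using Hölder's inequality, we get
$$t^m\le\|(\mathbf E_1u_1)_+\|_m(t+\Delta)^{m-1}+m\Delta\|\mathbf E_1|u_1|\|_m(t+2\Delta)^{m-2}.$$
This implies the claim. ∎

#### 2.2.3 The a priori estimate and the scheme of the proofs

**Proposition 2.5.** *For every $\varepsilon\in(0,\theta)$ there are a constant $K\ge1$ and a random set $\mathcal R$ of vertices, not depending on $z$, with the following properties.*

*(a) For every $m$, $\|\,|\mathcal R|\,\|_m\le C_m(\varkappa+\varkappa^{1/m})$, where $\varkappa=n^{1-\theta+\varepsilon}+n^{-b/2}$.*

*(b) For fixed $M$, large $n$ and each $z\in\Lambda_M$, the following hold with probability at least $1-n^{-10}$:*

- *$|G_{jk}(z)|\le K$ for all $j,k\notin\mathcal R$;*
- *$|G_{jj}(z)-w(z)|\le p^{-1/4}$ for all but $np^{-6}$ indices $j$.*

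The proof is in Section 5. By (b) and symmetry, $G_{11}(z)-w(z)\to0$ in probability, uniformly in $z\in\Lambda_{2M}$. The argument in (2.8) is bounded, and constants do not contribute to the integral. Hence
$$\|\vartheta_1(z)\|_2=o(1/\eta),\qquad z\in\Lambda_M. \tag{2.10}$$

Theorem 2.1 is proved by isolating the fluctuations carried by the smallest components of the graph.

For Theorem 2.2, the required accuracy is a power of $n$, which no finite expansion in $1/p$ can reach. We work instead with the empirical law $\nu$ of the truncated diagonal resolvent entries. It nearly solves the distributional equation of [17, 5]. Lemma 2.4 bounds the fluctuations of $\nu$ by $o(\Xi^{1/2})$, which suffices to linearize this equation with error $o(\Xi)$. Removing one vertex, as in [19], then gives a closed linear relation for the covariance. The entries lost in the truncation are controlled by spectral averaging.

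## 3 Proof of Theorem 2.1

### 3.1 Non-zero energies

Let $N_2$ be the number of components consisting of two vertices, one edge and no loop. Then
$$\mathbf EN_2=\binom n2\frac pn\Big(1-\frac pn\Big)^{2n-2}=n^{1-2b+o(1)}.$$
Such a component with weight $t$ contributes
$$\Psi(t)=\sum_\pm\frac{\eta}{(\pm t/\sqrt p-\lambda)^2+\eta^2}$$
to $\operatorname{Im}\operatorname{Tr}G(\lambda+\mathrm i\eta)$. Conditioning on the graph and on all other weights gives
$$\mathbf{Var}\operatorname{Tr}G\ge\mathbf EN_2\cdot\mathbf{Var}\,\Psi(a).$$

If $|a/\sqrt p-\lambda|\le\eta$, then $\Psi(a)\ge1/(2\eta)$. By (2.1), this event has probability $2\eta\sqrt p\,e^{-(\kappa\lambda^2+o(1))p}$. If $|a|\le|\lambda|\sqrt p/2$, which has probability $1-o(1)$, then $\Psi(a)\le8\eta/\lambda^2$. Therefore
$$\mathbf{Var}\,\Psi(a)\ge\eta^{-1}n^{-b\kappa\lambda^2-o(1)}.$$
Dividing by $n^2$ gives the first bound in (2.4).

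### 3.2 The centre of the spectrum

Let $I_j$ indicate that row $j$ of $H$ vanishes, and let $N_1=\sum_j I_j$. Put $q_0=\mathbf EI_1=(1-p/n)^n\sim e^{-p}$. Then
$$\mathbf{Var}\,N_1=nq_0(1-q_0)+n(n-1)q_0^2\frac{p}{n-p}\sim nq_0.$$
The variable $\operatorname{Tr}G^{(1)}$ is independent of $I_1$, and $\vartheta_1(\mathrm i\eta)=\mathrm i/\eta$ when $I_1=1$. By symmetry and (2.10),
$$\mathbf{Cov}(\operatorname{Tr}G(\mathrm i\eta),N_1)=n\,\mathbf{Cov}(\vartheta_1,I_1)=nq_0\Big(\frac{\mathrm i}\eta-\mathbf E\vartheta_1\Big)\sim\frac{\mathrm inq_0}{\eta}.$$
The Cauchy–Schwarz inequality gives the second bound in (2.4). ∎

## 4 Correlation function of the resolvent

### 4.1 The distributional equation

This subsection does not use Proposition 2.5. Let $K\ge1$ be any constant, and let $|\operatorname{Re}z_l-\lambda|\le M\eta$ and $|\operatorname{Im}z_l|\ge\eta/M$ for $l=1,2$.

Choose a smooth compactly supported $\tau:\mathbb C\to\mathbb C$ with $\tau(x)=x$ for $|x|\le2K$ and $|\tau|\le3K$. The points
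$$\xi_j=\big(\tau(G_{jj}(z_1)),\tau(G_{jj}(z_2))\big)$$
lie in the cube $B=[-3K,3K]^4\subset\mathbb C^2$. Put
$$\nu=\frac1n\sum_j\delta_{\xi_j},\qquad \nu^{(1)}=\frac1n\Big(\delta_0+\sum_{j\ge2}\delta_{\xi_j^{(1)}}\Big),$$
where $\xi^{(1)}_j$ is built from $G^{(1)}$.

We write $|f|_k$ for the $C^k$ norm of a complex-valued function, and $|\mu|_{-k}=\sup_{|f|_k\le1}|\mu(f)|$ for a signed measure on $B$. The symbol $D$ denotes the real differential. By (2.7),
$$|\nu-\nu^{(1)}|_{-1}\le C/(n\eta). \tag{4.1}$$

For a function $f$ on $B$ define
$$\tilde f(y)=f\Big(\tau\Big(\frac{-1}{z_1+y_1}\Big),\tau\Big(\frac{-1}{z_2+y_2}\Big)\Big),\qquad y\in\mathbb C^2,$$
with $\tau(\infty)=0$. Then $|\tilde f|_k\le C_k|f|_k$.

Let $\mu$ be a probability measure on $B$ with mean $m_\mu$. Let $Y_\mu$ be the sum of a Poisson($p$) number of independent copies of $a^2x/p$, where $x$ has law $\mu$ and is independent of $a$. Define
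$$\Phi\mu(f)=\mathbf E\tilde f(Y_\mu),\qquad L_\mu f(x)=p\,\mathbf E\big[\tilde f(Y_\mu+a^2x/p)-\tilde f(Y_\mu)\big].$$
The $k$-th cumulants of $Y_\mu$ are $O(p^{1-k})$, so
$$\mathbf E|Y_\mu-m_\mu|^k\le C_kp^{-k/2}. \tag{4.2}$$
For $\mu_t=\mu'+t(\mu-\mu')$, differentiation of the Poisson series gives
$$\frac d{dt}\Phi\mu_t(f)=(\mu-\mu')(L_{\mu_t}f). \tag{4.3}$$
Finally, put $\mathbf w=(w_1,w_2)$ and
$$Af(x)=D\tilde f(\mathbf w)x=Df(\mathbf w)(w_1^2x_1,w_2^2x_2).$$

**Lemma 4.1.** *Let $\mu,\mu'$ be probability measures on $B$.*

*(a) We have $|\Phi\mu-\Phi\mu'|_{-1}\le C|\mu-\mu'|_{-1}$, and*
$$|\Phi\mu(f)-\Phi\mu'(f)-(\mu-\mu')(L_{\mu'}f)|\le C|f|_{14}\,|\mu-\mu'|_{-7}^2.$$

*(b) Let $k\ge2$. The operator $1-A$ has a uniformly bounded inverse on $C^k(B)$. If $m_\mu=\mathbf w+o(1)$, then $L_\mu-A$ has norm $o(1)$ on $C^k(B)$. If also $m_{\mu'}=\mathbf w+o(1)$, then*
$$|\mu-\mu'|_{-k}\le C\,|(\mu-\Phi\mu)-(\mu'-\Phi\mu')|_{-k}.$$

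*(c) For a function $F$ on $\mathbb C^2$ put*
$$R_\mu(F)=\mathbf EF(Y_\mu)-F(m_\mu)-\frac{V_4}{2p}\int D^2F(m_\mu)[x,x]\,\mu(dx).$$
*Then $|R_\mu(F)|\le Cp^{-2}|F|_4$ and $|R_\mu(F)-R_{\mu'}(F)|\le Cp^{-2}|F|_{14}|\mu-\mu'|_{-14}$.*

*Proof.* We have $L_\mu f(0)=0$ and, for $j\ge1$,
$$D^jL_\mu f(x)=p^{1-j}\,\mathbf E\,a^{2j}D^j\tilde f(Y_\mu+a^2x/p). \tag{4.4}$$

(a) The first bound follows from (4.3) and (4.4). The second derivative of $\Phi\mu_t(f)$ is the integral, against $(\mu-\mu')^{\otimes2}(dx,dx')$, of $p^2$ times the expected second difference of $\tilde f$ with steps $a^2x/p$ and $a'^2x'/p$. The derivatives of this kernel of order at most 7 in each variable are bounded by $C|f|_{14}$. This gives the second bound.

(b) The range of $A$ lies in the span of $x_l,\bar x_l$. On this span $A$ is diagonal, with eigenvalues $w_l^2,\bar w_l^2$. These stay away from 1 because $|\lambda|<2$. The claim on $L_\mu-A$ follows from (4.4) and (4.2). With $\bar L=\int_0^1L_{\mu_t}dt$, formula (4.3) gives
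$$(\mu-\mu')\big((1-\bar L)f\big)=\big[(\mu-\Phi\mu)-(\mu'-\Phi\mu')\big](f),$$
and $1-\bar L$ has a bounded inverse.

(c) The first bound is Taylor's formula, since the third and fourth central moments of $Y_\mu$ are $O(p^{-2})$. For the second, take $|F|_{14}\le1$. As in (4.3), the derivative of $\mathbf EF(Y_{\mu_t})$ is the integral against $\mu-\mu'$ of
$$\mathbf E\,DF(Y_{\mu_t})x+\frac{V_4}{2p}\mathbf E\,D^2F(Y_{\mu_t})[x,x]+O(p^{-2}),$$
where the error is measured in $C^{14}(B)$. Apply the first bound to $DF$ and $D^2F$. Up to $O(p^{-2})|\mu-\mu'|_{-14}$, the result is the derivative of the two terms subtracted in $R_{\mu_t}(F)$. ∎

Let $J\subset\{2,\dots,n\}$ be determined by $H^{(1)}$, and suppose $|G^{(1)}_{jj}(z_l)|\le2K$ for $j\notin J$. Define $Y,W\in\mathbb C^2$ by
$$Y_l=\sum_{j\notin J}h_j^2G^{(1)}_{jj}(z_l),\qquad W_l=\sum_{j,k\notin J,\ j\ne k}h_jh_kG^{(1)}_{jk}(z_l),$$
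and put $\epsilon_J=(p^2+p|J|)/n$.

**Lemma 4.2.** *We have*
$$\mathbf E_1f(\xi_1)-\Phi\nu^{(1)}(f)=\mathbf E_1\big[\tilde f(Y+W)-\tilde f(Y)-D\tilde f(Y)W\big]+O(\epsilon_J|f|_0). \tag{4.5}$$
*Moreover, if $|f|_2\le1$, then*
$$|\mathbf E_1f(\xi_1)-\Phi\nu^{(1)}(f)|\le C\Big(\frac1{n\eta}+\epsilon_J\Big),\qquad 
\mathbf E_1|f(\xi_1)-\Phi\nu^{(1)}(f)|\le C(p^{-1/2}+\epsilon_J). \tag{4.6}$$

*Proof.* Outside an event of $\mathbf P_1$-probability at most $p(1+|J|)/n$, vertex 1 has no loop and no neighbour in $J$. Then $f(\xi_1)=\tilde f(Y+W)$ by (2.6). Replacing each $d_{1j}$ by a Poisson variable of mean $p/n$ shows that the laws of $Y$ and $Y_{\nu^{(1)}}$ are $O(\epsilon_J)$ apart in total variation. Averaging over the signs of the $h_j$ gives $\mathbf E_1D\tilde f(Y)W=0$. This proves (4.5).

The Ward identity gives $\mathbf E_1|W|^2\le C/(n\eta)\le C/p$. Together with (4.2), this yields (4.6). ∎

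### 4.2 Linearization

For the rest of Section 4 we assume the hypotheses of Theorem 2.2 and take $z_1,z_2\in\Lambda_M$. All estimates are uniform in these points. Choose $\varepsilon$ in Proposition 2.5 so small that
$$\|1+|\mathcal R|\,\|_4\le n^{1-c}\,\Xi,\qquad\text{and}\qquad \|\,|\mathcal R|\,\|_4\le n^{-c}\ \text{ if }\lambda=0. \tag{4.7}$$
This is possible because $n\Xi=n^{\max(\gamma,1/2)+o(1)}$. Take $K$ from that proposition. If $\lambda\neq0$, enlarge it so that $K\ge8/|\lambda|$.

**Lemma 4.3.** *For $z\in\Lambda_M$, the variable $X(z)=\sum_j(|G_{jj}(z)|-K)_+$ satisfies $\|X(z)\|_2=o(n\Xi)$.*

We prove this in Section 5.4. Since $|\tau(x)-x|\le5(|x|-K)_+$, it gives
$$\|g(z_l)-\nu(x_l)\|_2=o(\Xi),\qquad \|g(z_l)-w_l\|_2=o(1), \tag{4.8}$$
where the second relation also uses Proposition 2.5(b).

The proofs of Proposition 2.5 and Lemma 4.3 apply equally to the matrix $H^{(1)}$ of order $n-1$. Let $J$ be the set $\mathcal R$ of this minor if Proposition 2.5(b) holds for it at $z_1$ and $z_2$. Otherwise let $J=\{2,\dots,n\}$. Then $\|\epsilon_J\|_4=o(\Xi)$, and $|G^{(1)}_{jk}(z_l)|\le K$ for $j,k\notin J$.

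Write $w[z,z']$ for the divided difference of $w$. Define a linear functional $\Gamma$ on quadratic forms in $y,\bar y$ by
$$\Gamma(y_ly_{l'})=\frac2n\,w[z_l,z_{l'}],$$
with the rule that conjugating a variable conjugates its spectral parameter. Put
$$\beta(f)=\tfrac12\Gamma\big(D^2\tilde f(\mathbf w)[y,y]\big),\qquad\bar\nu=\mathbf E\nu,\qquad L=L_{\bar\nu}.$$
Then $|\beta(f)|\le C|f|_2/(n\eta)$, and $L=A+o(1)$ by Lemma 4.1(b).

**Lemma 4.4.** *We have*
$$\big\|\,|\nu-\bar\nu|_{-7}\big\|_4=o(\Xi^{1/2}). \tag{4.9}$$
*Uniformly for $|f|_{14}\le1$,*
$$\big\|\mathbf E_1f(\xi_1)-\Phi\bar\nu(f)-\beta(f)-(\nu-\bar\nu)(Lf)\big\|_2=o(\Xi). \tag{4.10}$$
*In particular,*
$$\bar\nu(f)=\Phi\bar\nu(f)+\beta(f)+o(\Xi). \tag{4.11}$$

*Proof.* **Concentration.** For real $f$ with $|f|_2\le1$, apply Lemma 2.4 to $u_i=\pm(f(\xi_i)-\Phi\nu(f))$. By (4.1) and Lemma 4.1(a) we can take $\Delta=C/(n\eta)$. With (4.6) we get
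$$\|\nu(f)-\Phi\nu(f)\|_4\le C\Xi+C(n\eta\sqrt p)^{-1/2}=o(\Xi^{1/2}).$$
A function with $|f|_7\le1$ has a periodic extension to a larger cube whose Fourier coefficients are $O((1+|k|)^{-7})$, $k\in\mathbb Z^4$. The $k$-th exponential has $C^2$ norm $O((1+|k|)^2)$, and $\sum_k(1+|k|)^{-5}<\infty$. Hence
$$\big\|\,|\nu-\Phi\nu|_{-7}\big\|_4=o(\Xi^{1/2}).$$
By Proposition 2.5(b), $m_\nu=\mathbf w+o(1)$ outside an event of probability $2n^{-10}$. Applying Lemma 4.1(b) to two independent copies of $\nu$, and then Jensen's inequality, gives (4.9).

**The off-diagonal term.** The expectation on the right of (4.5) equals
$$\tfrac12\mathbf E_1D^2\tilde f(\mathbf w)[W,W]+O\big(\mathbf E_1|W|^2|Y-\mathbf w|+\mathbf E_1|W|^3\big). \tag{4.12}$$
The fourth moment of a homogeneous quadratic chaos in independent signs is at most a constant times the square of its second moment. Using $\mathbf Eh_j^2=1/n$, $\mathbf Eh_j^4=V_4/(np)$, the bound on the entries outside $J$, and the Ward identity, we obtain
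$$\mathbf E_1|W_l|^4\le C\,\mathbf E_1\Big(\sum_{j,k\notin J,\ j\neq k}h_j^2h_k^2|G^{(1)}_{jk}|^2\Big)^2\le\frac C{p^2n\eta}+\frac C{(n\eta)^2}. \tag{4.13}$$
Thus $\mathbf E_1|W|^3=o(\Xi)$ by the Cauchy–Schwarz inequality.

Next, average over the signs and separate the terms $j,k$ from $Y$. This gives
$$\mathbf E_1|W_l|^2|Y-\mathbf w|=2\sum_{j,k\notin J,\ j\ne k}|G^{(1)}_{jk}|^2\,\mathbf E_1h_j^2h_k^2|Y-\mathbf w|\le\frac C{n\eta}\Big(\mathbf E_1|Y-\mathbf w|+\frac1p\Big).$$
The last bracket is bounded and tends to zero in probability. So the remainder in (4.12) is $o(\Xi)$ in $L^2$.

For the main term of (4.12),
$$\mathbf E_1W_lW_{l'}=\frac2{n^2}\sum_{j,k\notin J,\ j\ne k}G^{(1)}_{jk}(z_l)G^{(1)}_{jk}(z_{l'}).$$
Let $X^{(1)}$ be the variable of Lemma 4.3 for the minor. By the Ward identity, restoring the omitted pairs changes the sum by at most
$$Cn+C\eta^{-1}\big(|J|+X^{(1)}(z_1)+X^{(1)}(z_2)\big),$$
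which is $o(n/\eta)$ in $L^2$. The full sum is the divided difference of $\operatorname{Tr}G^{(1)}$. By (4.8) on $\Lambda_{2M}$, it equals $n\,w[z_l,z_{l'}]+o(n/\eta)$ in $L^2$; if the two points lie in the same half-plane, we use Cauchy's formula for the derivative. The same computation applies with conjugates. Hence (4.12) equals $\beta(f)+o(\Xi)$ in $L^2$.

**Linearization of $\Phi$.** By Lemma 4.1(a), (4.1) and (4.9),
$$\Phi\nu^{(1)}(f)=\Phi\bar\nu(f)+(\nu^{(1)}-\bar\nu)(Lf)+o(\Xi)\quad\text{in }L^2.$$
It remains to replace $\nu^{(1)}$ by $\nu$ on the right. By (4.1), $(\nu-\nu^{(1)})((L-A)f)=o(\Xi)$. The function $Af$ is real-linear, and
$$n(\nu-\nu^{(1)})(x_l)=\vartheta_1(z_l)+O\big(X(z_l)+X^{(1)}(z_l)\big).$$
This is $o(n\Xi)$ in $L^2$ by (2.10) and Lemma 4.3. We have proved (4.10), and (4.11) follows by taking expectations. ∎

### 4.3 The main relation for the covariance

By conjugation we may assume $\operatorname{Im}z_1>0$. Fix a large $K'$ and a smooth real function $\psi(x_1)$ that equals $\arg x_1$ for $1/K'\le|x_1|\le2K$, $\operatorname{Im}x_1\ge0$. We claim that
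$$\mathbf P\big(\arg G_{11}(z_1)\ne\psi(\xi_1)\big)=o(\Xi). \tag{4.14}$$
Indeed, $\mathbf P(|G_{11}|>2K)\le\mathbf E|\mathcal R|/n+n^{-10}=o(\Xi)$. Outside an event of probability $O(\mathbf E\epsilon_J)$ we also have
$$|G_{11}|^{-1}\le3+K\|h\|^2+|W|.$$
So (4.14) follows from (2.9) and (4.13), if $K'$ is large enough.

By (4.14) and (4.9), the variance of $n^{-1}\sum_j\arg G_{jj}(z_1)$ is $o(\Xi)$. The same is true at every point of the circle in (2.8), since this circle lies in $\Lambda_{2M}$. Therefore
$$\mathbf{Var}\Big(\frac1n\sum_j\vartheta_j(z_1)\Big)=o(\Xi/\eta^2). \tag{4.15}$$

Let $Z=\operatorname{Tr}G(z_1)$ and $\sigma^2=\mathbf{Var}\,Z$. Let $\mathcal F\subset C^{14}(B)$ consist of the functions of $x_2$ alone. Both $L$ and $A$ preserve $\mathcal F$. For $f\in\mathcal F$ put
$$\ell(f)=\mathbf{Cov}(Z,\nu(f)),\qquad s(f)=\mathbf{Cov}(\vartheta_1(z_1),f(\xi_1)).$$
By symmetry $\ell(f)=\mathbf{Cov}(Z,f(\xi_1))$. The variable $Z-\vartheta_1$ is a function of $H^{(1)}$, and $|\vartheta_1|\le C/\eta$. For $|f|_{14}\le1$, (4.10) therefore gives
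$$\ell(f)=s(f)+\mathbf{Cov}\big(Z-\vartheta_1,\nu(Lf)\big)+o(\Xi)(\sigma+\eta^{-1}).$$
In $\mathbf{Cov}(\vartheta_1,\nu(Lf))$, symmetry allows us to replace $\vartheta_1$ by $n^{-1}\sum_j\vartheta_j$. By (4.15) and (4.9), this covariance is $o(\Xi/\eta)$. Since $\Xi/\eta\le n\Xi^2$, we arrive at
$$\ell\big((1-L)f\big)=s(f)+o(\Xi\sigma+n\Xi^2). \tag{4.16}$$

### 4.4 Leading terms and the estimate of the variance

Put
$$\Pi(\zeta,z)=\frac{V_4}p\,w(\zeta)^2w(z)^3+\frac2n\,w(\zeta)w(z)^2\,w[\zeta,z].$$
For $f\in\mathcal F$, with Wirtinger derivatives $\partial f$ and $\bar\partial f$, put
$$\Pi_f(\zeta)=\partial f(w_2)\,\Pi(\zeta,z_2)+\bar\partial f(w_2)\,\Pi(\zeta,\bar z_2).$$

**Lemma 4.5.** *Uniformly for $f\in\mathcal F$ with $|f|_{14}\le1$, we have $s(f)=\Pi_f'(z_1)+o(n\Xi^2)$.*

*Proof.* Let $|\zeta-z_1|\le\frac12\operatorname{Im}z_1$. A superscript $\zeta$ marks objects built from the pair $(\zeta,z_2)$. Unmarked objects refer to $(z_1,z_2)$.

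**Dependence of $\bar\nu$ on $\zeta$.** We first show that
$$\big|(\bar\nu^\zeta-\bar\nu)-(\delta_{\mathbf w^\zeta}-\delta_{\mathbf w})\big|_{-14}=o(\eta)+O(\Xi). \tag{4.17}$$
Let $e=(\zeta-z_1,0)$, and let $F\in C^{14}(B)$ have norm at most one. Then
$$\Phi^\zeta\bar\nu^\zeta(F)-\Phi\bar\nu^\zeta(F)=\mathbf E\big[\tilde F(Y_{\bar\nu^\zeta}+e)-\tilde F(Y_{\bar\nu^\zeta})\big]=AF(e)+o(\eta).$$
Subtract the relations (4.11) at $\zeta$ and at $z_1$, and use (4.3). For an operator $\bar L=A+o(1)$ we obtain
$$(\bar\nu^\zeta-\bar\nu)\big((1-\bar L)F\big)=AF(e)+o(\eta)+O(\Xi).$$
Since $w'=w^2/(1-w^2)$, the functional $F\mapsto DF(\mathbf w)(w'(z_1)e)$ takes the value $AF(e)$ at $(1-A)F$. It differs from $\delta_{\mathbf w^\zeta}-\delta_{\mathbf w}$ by $O(\eta^2)$. Inverting $1-\bar L$ gives (4.17).

**The covariance with the argument.** Let $c(\zeta)=\mathbf{Cov}(\arg G_{11}(\zeta),f(\xi_1))$. By (4.14),
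$$c(\zeta)=\bar\nu^\zeta(\psi f)-\bar\nu^\zeta(\psi)\bar\nu^\zeta(f)+o(\Xi).$$
Apply (4.11), and then Lemma 4.1(c), to each of $\psi f$, $\psi$ and $f$. Write
$$Q^\zeta_m(y)=\big(D\tilde\psi^\zeta(m)y\big)\big(D\tilde f(m)y\big),$$
and let $m(\zeta)$ be the mean of $\bar\nu^\zeta$. The result is
$$c(\zeta)=\frac{V_4}p\,\bar\nu^\zeta\big(Q^\zeta_{m(\zeta)}\big)+\Gamma^\zeta\big(Q^\zeta_{\mathbf w^\zeta}\big)+R(\zeta)+o(\Xi). \tag{4.18}$$
Here $R$ collects the terms containing a remainder from Lemma 4.1(c), and the product of the two corrections of order $1/p$. By that lemma, (4.17) and the bound $|\tilde\psi^\zeta-\tilde\psi|_{14}\le C\eta$,
$$R(\zeta)-R(z_1)=O\big(p^{-2}(\eta+\Xi)\big).$$

The quantity $\bar\nu^\zeta(Q^\zeta_{m(\zeta)})$ is a function of $\zeta$ and of the first two moments of $\bar\nu^\zeta$, with bounded first and second derivatives. At $\zeta=z_1$ these moments agree with those of $\delta_{\mathbf w}$ up to $o(1)$. By (4.17), its increment from $z_1$ to $\zeta$ thus agrees with the increment of $Q^\zeta_{\mathbf w^\zeta}(\mathbf w^\zeta)$ up to $o(\eta)+O(\Xi)$.

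Direct differentiation gives
$$Q^\zeta_{\mathbf w^\zeta}(y)=\operatorname{Im}\big(w(\zeta)y_1\big)\,\big(\partial f(w_2)\,w_2^2y_2+\bar\partial f(w_2)\,\bar w_2^2\bar y_2\big).$$
So (4.18) becomes
$$c(\zeta)=c_0+\frac{\Pi_f(\zeta)-\Pi_f(\bar\zeta)}{2\mathrm i}+o(\Xi+\eta/p),$$
where $c_0$ does not depend on $\zeta$.

Insert this into (2.8). The constant and the antiholomorphic part integrate to zero, and the holomorphic part gives $\Pi_f'(z_1)$. The error is $o(\Xi/\eta+1/p)=o(n\Xi^2)$. ∎

*Proof of Theorem 2.2.* For $|f|_{14}\le1$ we have
$$|\Pi_f'(z_1)|\le C\big(p^{-1}+n^{-1}\eta^{-2}\big)\le Cn\Xi^2.$$
The operator $1-L$ has a bounded inverse on $\mathcal F$. By (4.16), the norm of $\ell$ is therefore at most $Cn\Xi^2+o(\Xi\sigma)$, and we may replace $L$ by $A$ in (4.16).

Take $f(x)=x_2$, so that $Af=w_2^2f$. Using (4.8), we find
$$nC(z_1,z_2)=\frac{\partial_\zeta\Pi(z_1,z_2)}{1-w_2^2}+o(\Xi\sigma+n\Xi^2). \tag{4.19}$$
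For $z_2=\bar z_1$ this gives $\sigma^2/n\le Cn\Xi^2+o(\Xi\sigma)$. Hence $\sigma\le Cn\Xi$, and the error in (4.19) is $o(n\Xi^2)$.

Finally, $w[z_1,z_2]=w_1w_2/(1-w_1w_2)$ and $w'=w^2/(1-w^2)$. These identities give
$$\frac{\partial_\zeta\Pi(z_1,z_2)}{1-w_2^2}=\frac{2V_4}p\,T+\frac2n\big(S-w'(z_1)w'(z_2)\big).$$
The product $w'(z_1)w'(z_2)$ is bounded and $1/n=o(n\Xi^2)$, so (2.2) follows. ∎

## 5 Proof of the auxiliary statements

The separation of atypical vertices and the descent in $\operatorname{Im}z$ follow the general strategy of Alt, Ducatez and Knowles [1, 2]. Here the weights are unbounded, and we need to identify the vertices at which the resolvent can be large.

### 5.1 Resonant clusters: proof of Proposition 2.5(a)

Fix a small $\delta>0$. A vertex is *weak* if its degree is at most $\delta p$. A *cluster* is a connected component of the subgraph induced by the weak vertices. A cluster $\mathcal C$ is *resonant* if the principal submatrix $H_{\mathcal C}$ has an eigenvalue in $[\lambda-\delta,\lambda+\delta]$. Let $\mathcal R$ be the union of the resonant clusters.

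By Chernoff's bound, a vertex has at most $\delta p$ neighbours outside a given set of bounded size with probability at most $q=n^{-b+\varepsilon_1}$, where $\varepsilon_1\to0$ as $\delta\to0$. Counting spanning trees gives, for fixed $k$,
$$\mathbf P(\text{some cluster has at least }k\text{ vertices})\le n^kk^k(p/n)^{k-1}q^k=n^{1+o(1)}q^k. \tag{5.1}$$

Let $\lambda\ne0$ and $\delta<\min(|\lambda|,\kappa)$. A cluster without loops and cycles has a symmetric spectrum. If it is resonant, it therefore has at least two vertices, and its edge weights satisfy
$$\sum_ea_e^2=\frac p2\operatorname{Tr}H_{\mathcal C}^2\ge p(|\lambda|-\delta)^2.$$
Given the presence of a specified spanning tree on $k$ vertices, the probability of this inequality, or of a loop or an additional edge, is at most
$$\pi_k=k^2p/n+\mathbf 1_{k\ge2}\,C_k\,e^{-(\kappa-\delta)(|\lambda|-\delta)^2p}.$$
For $\lambda=0$ put $\pi_k=1$.

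Let $N$ count the resonant clusters with at most $k_0$ vertices. For $m$ disjoint candidate sets, retain only the conditions inside each set and the bounds on the numbers of neighbours outside their union. These conditions involve disjoint sets of entries. Hence the $m$-th factorial moment of $N$ is at most the $m$-th power of
$$\sum_{k\le k_0}n^kk^k(p/n)^{k-1}q^k\pi_k .$$
If $\delta$ is small enough in terms of $\varepsilon$, this sum is at most $\varkappa$ for every fixed $k_0$ and large $n$. It follows that $\mathbf EN^m\le C_m(\varkappa^m+\varkappa)$. By (5.1), larger clusters contribute at most $\varkappa$ to $\mathbf E|\mathcal R|^m$ if $k_0=k_0(m)$ is large. ∎

### 5.2 The resolvent outside the resonant clusters

In Sections 5.2 and 5.3 we take $|\operatorname{Re}z-\lambda|\le M\eta$ and $\operatorname{Im}z\ge\eta/M$. Let $\mathcal A_t(z)$ be the event that $|G_{jj}-w|\le t$ for all but $np^{-6}$ indices.

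Fix $\rho>0$, depending only on $\lambda$, so small that $\operatorname{Im}w(z)\ge3\rho$ when $\operatorname{Im}z\le1$, and $|1-w(z)^2|\ge10\rho$ throughout.

**Lemma 5.1.** *There is a constant $K\geq 1$ such that, for each such $z$ and large $n$,*
$$\mathbf P\Big(\mathcal A_\rho(z),\ \max_{j,k\notin\mathcal R}|G_{jk}(z)|>K\Big)\le n^{-15}.$$

We use the following theorem of Rudelson and Vershynin [18, Theorem 1.1]. *If a random vector has independent real coordinates with densities bounded by $K_0$, then its orthogonal projection onto any $d$-dimensional subspace has density bounded by $(CK_0)^d$, where $C$ is an absolute constant.*

*Proof.* We may assume $\operatorname{Im}z\le1$. By (5.1) and (2.9), outside an event of probability $n^{-16}$ all clusters have at most $k_0$ vertices, all degrees are at most $p^2$, and all rows have norm at most $C$. We discard that event.

**Reduction.** Fix indices $j,k$ and a deterministic set $\mathcal T$ of at most $2k_0$ vertices. Let $\mathcal S$ consist of $\mathcal T$, its neighbours, and $j,k$. Put $\mathcal S'=\mathcal S\setminus\mathcal T$; note that $|\mathcal S|\le p^3$. We shall show that, outside an event of probability $n^{-2k_0-20}$,
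$$\mathcal A_\rho(z)\text{ holds and }\mathcal S'\text{ has no weak vertex}\quad\Longrightarrow\quad\|G_{\mathcal S'}\|\le C. \tag{5.2}$$
Here $G_{\mathcal S'}$ is the principal submatrix of $G$.

A union bound then gives (5.2) for all $j,k,\mathcal T$. For $j,k\notin\mathcal R$, let $\mathcal T$ be the union of the clusters containing $j$ or $k$; it may be empty. Then $\mathcal S'$ has no weak vertex, and $R=(H_{\mathcal T}-z)^{-1}$ has norm at most $2/\delta$. Block inversion gives
$$|G_{jk}|\le\|R\|+\big(1+\|R\|\,\|H_{\mathcal T\mathcal S'}\|\big)^2\|G_{\mathcal S'}\|\le K.$$

**Conditioning.** To prove (5.2), condition first on the rows in $\mathcal T$, which determine $\mathcal S$. Then condition on $H_{\mathcal S'}$, on $H^{(\mathcal S)}$, and on the number $d_i$ of neighbours outside $\mathcal S$ of each $i\in\mathcal S'$.

It is negligible that a vertex of $\mathcal S'$ has more than $\delta p/4$ neighbours in $\mathcal S'$. We may therefore assume $\delta p/2\le d_i\le p^2$. The outside neighbourhoods are independent uniform subsets of the prescribed sizes, and their edges carry independent weights.

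Let $\mathsf M=\operatorname{Im}G^{(\mathcal S)}$. This matrix is real and positive definite, with $\|\mathsf M\|\le C/\eta$. By repeated use of (2.7), $\mathcal A_\rho(z)$ implies that $\mathsf M_{vv}\ge\rho$ for all but $2np^{-6}$ indices $v$. This last condition is determined by the conditioning, and we use no other consequence of $\mathcal A_\rho(z)$.

**Almost orthogonality.** Reveal one at a time the outer endpoints $v$ of the at most $p^5$ edges leaving $\mathcal S$. Call an edge *exceptional* if $\mathsf M_{vv}<\rho$, or if
$$|\mathsf M_{vv'}|>p^{-6}(\mathsf M_{vv}\mathsf M_{v'v'})^{1/2}$$
for the endpoint $v'$ of some earlier non-exceptional edge.

Since $\sum_v\mathsf M_{vv'}^2\le\|\mathsf M\|\mathsf M_{v'v'}$, each $v'$ excludes at most $Cp^{12}/\eta$ further endpoints. Thus each edge is exceptional with conditional probability at most $Cp^{-6}$. The probability of more than $\delta p/8$ exceptional edges is at most $(C/p)^{\delta p/8}$, which is negligible.

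To an edge $e$ with outer endpoint $v$ attach the column $y_e$ of $\mathsf M^{1/2}$ with index $v$. By diagonal dominance after normalization, the Gram matrix of the non-exceptional vectors is at least $\rho/2$. So the map $\mathsf Yt=\sum_e t_ey_e$, summed over non-exceptional edges, satisfies $\|\mathsf Yt\|^2\ge\rho\|t\|^2/2$.

Project the span of the exceptional vectors orthogonally onto the range of $\mathsf Y$, and let $E$ be the preimage of this projection under $\mathsf Y$. Let $E_i$ be the coordinate projection of $E$ onto the edges at $i$. Then $\dim E_i\le\delta p/8$ and $E\subset\bigoplus_iE_i$. These spaces do not depend on the weights of the edges leaving $\mathcal S$.

Let $h^i$ be the vector of entries of $H$ on the non-exceptional edges at $i$, and let $\mathsf B=H_{\mathcal S^c\mathcal S'}$. For real $u$,
$$u^T\mathsf B^T\mathsf M\mathsf Bu\ \ge\ \frac\rho2\operatorname{dist}\big((u_ih^i)_i,E\big)^2\ \ge\ \frac\rho2\sum_iu_i^2\operatorname{dist}(h^i,E_i)^2. \tag{5.3}$$

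**Small balls.** Each $E_i$ has codimension $d\ge\delta p/4$. By the quoted theorem and the formula for the volume of a ball, for small $t$,
$$\mathbf P\big(\operatorname{dist}(h^i,E_i)^2\le t\big)\le(Ctp/d)^{d/2}\le(Ct/\delta)^{\delta p/8}.$$
For a small enough constant $t$, this is at most $n^{-2k_0-22}$. Outside these events, (5.3) gives $\mathsf B^T\mathsf M\mathsf B\ge\rho t/2$. Now
$$(G_{\mathcal S'})^{-1}=H_{\mathcal S'}-z-H_{\mathcal S'\mathcal T}(H_{\mathcal T}-z)^{-1}H_{\mathcal T\mathcal S'}-\mathsf B^TG^{(\mathcal S)}\mathsf B .$$
The imaginary part of the right side is at most $-\rho t/2$. This proves (5.2). ∎

### 5.3 Proof of Proposition 2.5(b)

Use Section 4.1 with $z_1=z_2=z$ and with $K$ from Lemma 5.1. Put
$$\chi=\frac1n\sum_j\min\{1,(|G_{jj}|-K)_+\},\qquad J=\{j:|G^{(1)}_{jj}|>2K\}.$$
By (2.7), $\chi$ is within $C/(n\eta)$ of its analogue for the minor, and that analogue is at least $|J|/n$.

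For real $f$ with $|f|_2\le C$, apply Lemma 2.4 to
$$u_i=\pm\big(f(\xi_i)-\Phi\nu(f)\big)-C_1p\chi .$$
If $C_1$ is large, (4.6) gives $\mathbf E_1u_1\le Cp^2/(n\eta)$. Also $|u_1|\le Cp$, and we can take $\Delta=Cp/(n\eta)$. Since $m$ in Lemma 2.4 is arbitrary, outside a negligible event
$$|\nu(f)-\Phi\nu(f)|\le C_1p\chi+n^{-c}.$$

By part (a), $|\mathcal R|\le n^{1-c}$ outside a negligible event. So Lemma 5.1 shows that on $\mathcal A_\rho(z)$, apart from an event of probability $2n^{-15}$,
$$\#\{j:|G_{jj}|>K\}\le n^{1-c},\qquad|\nu(f)-\Phi\nu(f)|\le n^{-c}, \tag{5.4}$$
for the three functions $f=\operatorname{Re}x_1$, $\operatorname{Im}x_1$ and $|x_1-w|^{28}$.

Let $m=\nu(x_1)$. On $\mathcal A_\rho(z)$ we have $|m-w|\le2\rho$. Since $|z+w|\ge1$, this gives $|z+m|\ge1/2$. By (5.4) and Lemma 4.1(c),
$$O(1/p)=m+\frac1{z+m}=(m-w)\Big(1+\frac w{z+m}\Big).$$
The last factor is within $4\rho$ of $1-w^2$. Hence $m-w=O(1/p)$.

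Now (5.4) and (4.2) give $\nu(|x_1-w|^{28})\le Cp^{-14}$. By Markov's inequality and the first bound in (5.4), at most $Cnp^{-7}$ indices have $|G_{jj}-w|>p^{-1/4}$. We have shown that
$$\mathbf P\big(\mathcal A_\rho(z)\setminus\mathcal A_{p^{-1/4}}(z)\big)\le2n^{-15}.$$

The event $\mathcal A_\rho$ always holds at height $\operatorname{Im}z=2/\rho$. Descend vertically from that height in steps of length at most $n^{-3}$. Since $\|G'\|\le n^2$ and $|w'|\le C$, the event $\mathcal A_{p^{-1/4}}$ at one point implies $\mathcal A_\rho$ at the next. A union bound over $O(n^3)$ steps, together with Lemma 5.1, proves (b). The lower half-plane follows by conjugation. ∎

### 5.4 Proof of Lemma 4.3

Let $N=\#\{j:|G_{jj}|>K\}$. Then $N\le|\mathcal R|$ outside an event of probability $n^{-10}$. If $\lambda=0$, the claim follows from $X\le CN/\eta$ and (4.7).

Let $\lambda\ne0$. We use spectral averaging in the manner of Wegner [20], with the length of a row as the averaged parameter. The second moment is then treated by removing that row, an idea familiar from Minami-type estimates [15, 7]. We first prove
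$$\mathbf E_1(|G_{11}|-K)_+\le Cp^3\big(\mathbf P_1(|G_{11}|>K)+1/n\big). \tag{5.5}$$

Given $d_{11}=1$, the entry $H_{11}$ has density at most $C\sqrt p$. Integrating (2.6) over it bounds the mean of $|G_{11}|$ by $C\sqrt p\log n$. This case contributes at most $Cp^3/n$. The events $\|h\|^2>p$ and $\deg(1)>p^2$ are negligible and independent of $H^{(1)}$. If row 1 vanishes, then $|G_{11}|=1/|z|\le K$.

In the remaining case write $h=\sqrt r\,\omega$ with $\|\omega\|=1$. Condition on $\omega$, whose support has size $k\le p^2$. Then
$$G_{11}=-\frac1{z+rv},\qquad v=\omega^TG^{(1)}\omega .$$
The density of $r$ is proportional to $r^{k/2-1}\exp\big(-\sum_j\varphi(\sqrt{pr}\,\omega_j)\big)$, the sum running over the support. By (2.1), $|t\varphi'(t)|\le C(1+t^2)$. So the derivative of the logarithm of this density with respect to $\log r$ is $O(p^2)$ for $r\le2p$.

Let $I_t=\{r>0:|z+rv|<1/t\}$. Suppose that $t\ge p^3$ and that $I_t$ contains a point $r_0\le p$. Then $|\lambda|/4\le r_0|v|\le4$, and for large $n$
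$$I_t\subset\{|r/r_0-1|\le C/t\}\subset\{|r/r_0-1|\le p^{-2}\}\subset I_K .$$
The density varies by a bounded factor on the third set. Therefore, conditionally,
$$\mathbf P(r\in I_t,\ r\le p)\le Cp^2t^{-1}\,\mathbf P(r\in I_K).$$
This inequality is trivial if there is no such $r_0$. For $K\le t\le p^3$ we use $I_t\subset I_K$. Integration over $K\le t\le C/\eta$ proves (5.5).

By (2.7), $|X-X^{(1)}|\le C/\eta$. Using symmetry twice, and (5.5) in between, we get
$$\mathbf EX^2\le n\,\mathbf E\big[(|G_{11}|-K)_+(X^{(1)}+C/\eta)\big]\le Cp^3\,\mathbf E\big[(N+1)(X+C/\eta)\big].$$
It follows that
$$\|X\|_2^2\le Cp^6\|N+1\|_2^2+Cp^3\eta^{-1}\|N+1\|_1 .$$
By (4.7) and $1/\eta\le n\Xi$, the right side is $o(n^2\Xi^2)$. ∎

## 6 Scaling limit and the range of universality

*Proof of Theorem 2.3.* (i) For $\lambda\neq0$, the condition $b>b_c(\lambda)$ means $\theta>1/2$. So for every $\lambda$ with $b>b_c(\lambda)$, Theorem 2.2 applies for all $\gamma$.

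By (2.3), the local formula implies
$$\mathbf{Var}\operatorname{Tr}G(\lambda+\mathrm i\eta)=n^{\max(2\gamma,1)+o(1)}.$$
Theorem 2.1 bounds this exponent from below by $1-\theta+\gamma$ if $\lambda\ne0$, and by $1-b+2\gamma$ if $\lambda=0$. In the stated ranges these numbers exceed $\max(2\gamma,1)$.

(ii), (iii) Let $z_l=\lambda+\eta s_l$ with $\operatorname{Im}s_1>0>\operatorname{Im}s_2$. Then $w_1$ and $\bar w_2$ converge to $w(\lambda+\mathrm i0)$, which has modulus one. Hence
$$\eta^2S\to-\frac1{(s_1-s_2)^2},\qquad T\to\frac1{4-\lambda^2}.$$
Wherever the local formula holds, Dyson's law therefore holds for $\gamma>1/2$ and fails for $\gamma<1/2$.

Let $\lambda\neq0$. The local formula holds if $\gamma>\gamma_c$. It also holds if $1-\theta\le\gamma<1/2$, because then $\theta>1/2$. If $\gamma<1-\theta$, Theorem 2.1 gives
$$(n\eta)^2\,\mathbf{Var}\,g(\lambda+\mathrm i\eta)\ge n^{1-\theta-\gamma-o(1)}\to\infty,$$
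so Dyson's law fails.

For $\lambda=0$, Theorem 2.2 applies if $b>1$. If $b<1$, the same normalized variance is at least $n^{1-b-o(1)}$. ∎

A window of width $\eta$ contains about $n^{1-\gamma}$ eigenvalues. At a non-zero energy, Dyson's law thus extends over $n^{\min(1/2,\theta)+o(1)}$ consecutive eigenvalues. The exponent $1/2$ comes from the term with $V_4$ in (1.2). The exponent $\theta$ comes from a contribution proportional to $e^{-(2+\kappa\lambda^2+o(1))p}$, which vanishes to all orders in $1/p$ and depends on the tail of the weights. The critical dilution is the point where the two exponents meet.

We have not determined the behaviour at $b=b_c(\lambda)$ on all scales. We also leave open whether (2.2) holds for $\gamma\le\theta<1/2$ when $\lambda\neq0$, and for $b<1$, $\gamma\le b/2$ when $\lambda=0$. Dyson's law fails in both of these regions. All results concern the whole matrix, and the thresholds for the giant component alone may be different.
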